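# Boundary Neural Operators of Polylogarithmic Width and Depth for Regular Navier–Stokes Flows Past Obstacles in a Periodic Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural operators that act only on the surface of a body predict nonlinear flows well in experiments, although the boundary integral formulations behind their design are linear. We prove that they approximate three-dimensional incompressible Navier–Stokes flow in a periodic box, uniformly over obstacles of bounded Lipschitz character and variable topology. The result covers slow steady flows, and bounded, uniformly continuous families of uniformly nondegenerate steady flows with no smallness condition. It also covers flows started from rest by a Gevrey ramp, on a finite time interval where they obey a uniform $H^1$ bound. For accuracy $\varepsilon$, steady flows need at most $O(\log^{4+\eta}(1/\varepsilon))$ channels and $O(\log^{2+\eta}(1/\varepsilon))$ layers, for any $\eta>0$. For unsteady flows both bounds remain polylogarithmic. The number of Fourier modes is polynomial in $1/\varepsilon$, but the whole network is described by polylogarithmically many bits. For uniformly $C^2$ obstacles, the surface pressure is approximated in the maximum norm. It can then be learned from noiseless data with polylogarithmically many mistakes along any sequence of admissible geometries. The main tool is a class of multiscale layer potentials that is closed under multiplication, up to errors smaller than every power of $\varepsilon$.

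## 1. Introduction

This paper studies surrogate models for nonlinear partial differential equations (PDEs) whose computations take place entirely on a variable boundary. The guiding example is the aerodynamic map

$$
\mathcal G^\dagger:(v_\infty,\partial\Omega)\mapsto \pi|_{\partial\Omega},
$$

which sends an inflow velocity and a body $\Omega$ to the surface pressure. The bodies are not described by finitely many parameters and need not be homeomorphic to one another.

Han, Huang, Wang, Zhang, and Zhou [13] introduced the multiscale point cloud neural operator (M-PCNO) for such maps. Its layers combine surface integrals against translation-invariant kernels with pointwise nonlinearities. For a linear PDE, this design has a clear justification: the solution is built from layer potentials whose kernels do not depend on the body. The error analysis in [13] concerns one linear kernel operator. The experiments there include a nonlinear vehicle flow, and a theory for nonlinear PDEs is left as an open direction.

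To see the difficulty, let $\mathcal S$ be the Stokes solution operator in a periodic box without obstacles. A steady Navier–Stokes flow satisfies

$$
u=v_\infty+\mathcal S(\lambda\,dS)-\mathcal S\operatorname{div}(u\otimes u), \tag{1.1}
$$

where the surface density $\lambda$ enforces the no-slip condition. The last term is a volume integral, and the network has no points in the volume. Storing a volume grid in the channels would require a number of channels that grows like a power of $1/\varepsilon$.

We show that a power of $\log(1/\varepsilon)$ suffices. Away from the body, the flow is analytic on a scale comparable to the distance from the body. Its component at wavelength $2^{-j}$ is therefore confined to a layer that is only about $\log(1/\varepsilon)$ wavelengths thick. Each surface point can carry the nearby samples of every such component, and surface integrals can reassemble the samples into a volume field.

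### 1.1. Contributions

1. We construct multiscale layer potentials that are closed under pointwise products and under a class of Fourier multipliers, up to negligible errors. Both operations are carried out on the surface by layers that do not depend on the geometry.

2. We prove polylogarithmic width and depth bounds for the M-PCNO applied to Navier–Stokes flow in a periodic box (Theorem 2.1). The bounds are uniform over Lipschitz obstacles of bounded character. They apply to slow steady flows, to continuous nondegenerate steady families, and to strong unsteady flows started from rest.

3. For the surface pressure of these flows on uniformly $C^2$ obstacles, we derive a distribution-free sample bound and a mistake bound for arbitrary sequences of geometries (Corollary 2.2). Both are polylogarithmic in the accuracy. They concern noiseless data and do not address the cost of training.

### 1.2. Preliminaries and Literature Review

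#### 1.2.1. Neural Operator Approaches

Zeng et al. [25] prove universal approximation, without rates, for point cloud neural operators on full-dimensional domains. For boundary operators, algebraic rates are available for singular kernels [13] and planar Neumann–Poincaré operators [5], and error bounds are available for planar Dirichlet-to-Neumann maps [19]. These results concern linear PDEs.

The closest result for nonlinear PDEs on variable domains is due to Harbrecht and Schwab [15]. They obtain algebraic expression rates from shape holomorphy, which holds for steady Navier–Stokes flow [6]. Their shapes are affine-parametric diffeomorphic images of one reference domain, and their surrogates use encoders and decoders. Our families have no reference domain, and our parameter counts are polylogarithmic.

On a fixed domain, emulating a numerical solver is an established way to prove rates. Examples are Fourier neural operators for periodic flow without obstacles [18] and Picard iteration for parabolic equations [10]. Polylogarithmic sample bounds are known for linear elliptic equations on a fixed domain [3]. We also emulate a solver. The new task is to construct one that treats the volume nonlinearity using only a few fields on the surface.

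#### 1.2.2. Classical Boundary and Multiscale Methods

The dual reciprocity method [22] moves volume integrals to the boundary by expanding the source in global basis functions. Boundary concentrated finite elements [17] use interior analyticity to reduce the number of unknowns to that of a boundary mesh. Their meshes are built separately for each domain. We exploit the same analyticity, which also underlies the fast multipole method [12].

Several other ingredients are classical. We use band-limited sampling expansions [9], the paraproduct [2], preconditioning by an operator of opposite order [24], and Landweber iteration [14]. Our cutoffs measure proximity to a surface by kernel integrals over it, as do the regularized distances of [7]. The terms *moderate* and *negligible* are borrowed from Colombeau's generalized functions.

### 1.3. Organization

Section 2 states the main theorem and its consequences for learning. Section 3 develops layers for volume nonlinearities, and Section 4 assembles them into a solver. Section 5 concludes. Appendix A proves the main theorem, using the regularity estimates of Appendix B.

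## 2. Approximation of Navier–Stokes Solution Operators

Let $\mathbb T=\mathbb R^3/\mathbb Z^3$. An *obstacle* is a nonempty open set $\Omega$ with $\overline\Omega\subset[0,\frac12]^3$ and connected complement $\Omega^c=\mathbb T\setminus\overline\Omega$. We write $\Gamma=\partial\Omega$ and denote the outward unit normal by $n_x$. With viscosity one, the flow satisfies

$$
\begin{gathered}
\partial_tu+\operatorname{div}(u\otimes u)-\Delta u+\nabla\pi=b(t),\qquad \operatorname{div}u=0\quad\text{in }\Omega^c,\\
u=0\quad\text{on }\overline\Omega,\qquad \int_{\mathbb T}u\,dx=\beta(t)v_\infty .
\end{gathered} \tag{2.1}
$$

The unknown vector $b(t)\in\mathbb R^3$ maintains the prescribed flow rate. The periodic pressure $\pi$ is determined up to a constant at each time. For steady flows, $\beta=1$. The size of $v_\infty$ plays the role of the Reynolds number.

Let $\mathcal J$ be the Fourier multiplier with symbol $2\pi|k|$ for $k\ne0$ and $1$ for $k=0$. We equip $H^s=H^s(\mathbb T)$ with the norm $\|f\|_s=\|\mathcal J^sf\|_{L^2}$, and write $(\cdot,\cdot)$ for the $L^2$ pairing. Let $V$ be the space of divergence-free $H^1$ fields of mean zero, and set $V_0=\{w\in V:w|_\Gamma=0\}$. The momentum equation is understood as

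$$
(\partial_tu,w)+(\nabla u,\nabla w)=(u\otimes u,\nabla w)\qquad\text{for all }w\in V_0. \tag{2.2}
$$

If $w\in V_0$, then $w1_\Omega$ has mean zero and also lies in $V_0$. Thus (2.2) is equivalent to the usual weak form in $\Omega^c$.

An M-PCNO consists of an affine lifting of $(v_\infty,x,n_x)$ to $d_g$ channels, followed by $L$ layers and a two-layer pointwise projection. We use layers of the form

$$
g(x)\mapsto g(x)+\sigma\Big(Wg(x)+b_0+\int_\Gamma\kappa(x-y)g(y)\,dS_y\Big),\qquad
\kappa(x)=\sum_{\|k\|_\infty\le p}W^ke^{2\pi ik\cdot x}, \tag{2.3}
$$

where $x\in\Gamma$ and $\sigma$ is the GELU activation. This is the layer of [13] with its gradient branches and normal factors switched off.

Our kernels have a short description. Section 3 fixes a radial cutoff $\widehat\varphi$ and sets

$$
\varphi_j(x)=\sum_{k\in\mathbb Z^3}\widehat\varphi(2^{-j}k)e^{2\pi ik\cdot x},\qquad j\ge0. \tag{2.4}
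$$

For an integer $Q$, let $\mathcal H(Q)$ be the set of M-PCNOs with the following restrictions. All widths and the depth are at most $Q$. Each kernel entry is a sum of $Q$ terms $c\,\varphi_j(\cdot-z)$ with $j\le Q$. All real parameters, including $c$ and the components of $z$, belong to $2^{-Q}\mathbb Z\cap[-2^Q,2^Q]$. This class does not refer to any PDE, and $\log|\mathcal H(Q)|\le CQ^5$.

**Theorem 2.1.** *Let $\Lambda\ge1$ and $\eta\in(0,1]$. Let $\mathcal A$ be a family of pairs $(v_\infty,\Omega)$ with $|v_\infty|\le\Lambda$. Assume that $\mathcal A$ satisfies* (A1) *and one of* (A2)–(A4).

**(A1) Geometric regularity.** *For each $x\in\Gamma$, in suitable orthonormal coordinates, $\Omega\cap B_{1/\Lambda}(x)$ is the part of this ball below the graph of a $\Lambda$-Lipschitz function.*

**(A2) Slow steady flow.** *We have $|v_\infty|\le c(\Lambda)$ for a sufficiently small $c(\Lambda)>0$, and $u$ is the small steady solution, which exists for every such obstacle.*

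**(A3) Nondegenerate steady flow.** *A steady solution $u$ with $\|u\|_1\le\Lambda$ is selected for each pair. The selection is uniformly continuous as a map from $(v_\infty,1_\Omega)\in\mathbb R^3\times L^1$ to $L^2$, and*

$$
\sup_{w\in V_0,\ \|w\|_1=1}\big[(\nabla v,\nabla w)-(u\otimes v+v\otimes u,\nabla w)\big]\ge\Lambda^{-1}\|v\|_1\qquad\text{for all }v\in V_0.
$$

**(A4) Strong unsteady flow.** *A fixed ramp $\beta$ vanishes for $t\le0$ and satisfies $|\beta^{(k)}|\le\Lambda^{k+1}(k!)^2$. For a fixed $T>0$, each pair has a solution $u\in C((-\infty,T];H^1)$ that vanishes for $t\le0$ and satisfies $\sup_t\|u(t)\|_1\le\Lambda$.*

*Under* (A4), *fix a probability measure $\nu$ on $[0,T]$, possibly a point mass, and let $\bar u,\bar\pi$ be the $\nu$-averages of $u,\pi$. In the steady cases, set $\bar u=u$ and $\bar\pi=\pi$. Consider the size bounds*

$$
p\le\varepsilon^{-C},\qquad
\begin{cases}
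d_g\le C\log^{4+\eta}(1/\varepsilon),\quad L\le C\log^{2+\eta}(1/\varepsilon)&\text{under (A2) or (A3)},\\
d_g,\,L\le C\log^{a_0}(1/\varepsilon)&\text{under (A4)}.
\end{cases} \tag{2.5}
$$

*There are an absolute constant $a_0$ and a constant $C$ such that the following hold for all $\varepsilon\in(0,\frac12)$. The constant $C$ depends on $\Lambda$ and $\eta$, on the selected family under* (A3), *and on $T$ under* (A4).

**(P1) Flow field approximation.** *There are an M-PCNO satisfying* (2.5) *and a matrix-valued trigonometric polynomial $\kappa$ of degree at most $p$ with the following property. For every pair in $\mathcal A$, the network output $g$ defines fields $(\tilde u,\tilde\pi)=\int_\Gamma\kappa(\cdot-y)g(y)\,dS_y$ with*

$$
\|\tilde u-\bar u\|_{1}+\inf_{c\in\mathbb R}\|\tilde\pi-\bar\pi-c\|_{L^2(\Omega^c)}\le\varepsilon.
$$

**(P2) Surface pressure approximation.** *Suppose also that the graphs in* (A1) *are $C^2$, with second derivatives bounded by $\Lambda$. Let $\mathcal G^\dagger(v_\infty,\Gamma)=\bar\pi|_\Gamma$, normalized to have mean zero on $\Gamma$. Then an M-PCNO $\mathcal G$ satisfying* (2.5) *achieves*

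$$
\sup_{\mathcal A}\|\mathcal G(v_\infty,\Gamma)-\mathcal G^\dagger(v_\infty,\Gamma)\|_{L^\infty(\Gamma)}\le\varepsilon.
$$

**(P3) Description length.** *These networks can be chosen in $\mathcal H(Q)$ with $Q=\lceil C\log^{a_0}(1/\varepsilon)\rceil$.*

The proof is given in Appendix A. The finite-class arguments of [1, 20] now give learning guarantees.

**Corollary 2.2.** *Assume the hypotheses of* (P2), *take $Q$ as in* (P3), *and measure errors in $L^\infty(\Gamma)$.*

1. *Draw $n$ independent noiseless examples from any distribution on $\mathcal A$ for which the errors are measurable. Some member of $\mathcal H(Q)$ fits all of them within $\varepsilon$. With probability at least $1-\delta$, every such member has error greater than $\varepsilon$ on a set of inputs of probability at most*
$$
\frac{C\log^{5a_0}(1/\varepsilon)+\log(1/\delta)}{n}.
$$

2. *Suppose inputs from $\mathcal A$ arrive in any order, and the true pressure is revealed after each prediction. Predict by the pointwise median of the members of $\mathcal H(Q)$ that fit all earlier examples within $\varepsilon$. Then the error exceeds $\varepsilon$ at most $C\log^{5a_0}(1/\varepsilon)$ times.*

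*Proof.* The network in (P2) fits every example. A fixed network that fails with probability greater than $\alpha$ fits $n$ independent examples with probability at most $e^{-\alpha n}$. A union bound gives the first claim. Whenever the median errs by more than $\varepsilon$, at least half of the remaining networks do so and are discarded. One network is never discarded, so this happens at most $\log_2|\mathcal H(Q)|$ times. ∎

**Remark 2.3 (Applicability of the assumptions).** Under (A2), one network serves all obstacles satisfying (A1). The number of components and the genus are limited only through $\Lambda$. Assumption (A3) is a uniform version of the usual notion of a nonsingular branch [4], and it does not require dynamical stability. Assumption (A4) involves neither smallness nor nondegeneracy, and it includes time averages of unsteady flows.

**Remark 2.4 (Scope of the bounds).** The mode cutoff $p$ is algebraic in $1/\varepsilon$, so the theorem does not give a polylogarithmic evaluation cost. The short description comes from tying the matrices $W^k$ through (2.4). Surface integrals are treated exactly, and the dependence of $C$ on the Reynolds number is not tracked. The corollary does not assert accuracy on a new topology without feedback. It bounds the total number of failures, however the topology changes within $\mathcal A$.

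## 3. Neural Layers for Volume Nonlinearities

Throughout, $m$ is a large integer, eventually of order $\log(1/\varepsilon)$. Constants are independent of $m$, of the obstacle, and of the input. A quantity is *moderate* if it is at most $e^{Cm}$ for some $C$. It is *negligible* if it is $O(e^{-Cm})$ for every $C$. For trigonometric polynomials of moderate degree, these notions are the same in the maximum norm and in every fixed Sobolev norm.

Set $\ell=\lceil m^{1+\eta/3}\rceil$, and fix $\theta\in(0,1)$ with $\theta(1+\eta/3)>1$. Then $e^{-c\ell^\theta}$ is negligible for every $c>0$.

We call $f$ *Gevrey* if $|\partial^\alpha f|\le C^{|\alpha|+1}(\alpha!)^{1/\theta}$. We use three standard facts [23]. Gevrey cutoffs exist. Products and compositions preserve Gevrey bounds. A Gevrey function that is periodic, or supported in a fixed ball, has Fourier transform $O(e^{-c|\xi|^\theta})$.

In this section the geometry enters only through the following consequence of (A1):

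$$
c\,s^2\le|\Gamma\cap B_s(x)|\le Cs^2\qquad(x\in\Gamma,\ 0<s\le1). \tag{3.1}
$$

### 3.1. Multiscale Layer Potentials

Let $\widehat\varphi:\mathbb R^3\to[0,1]$ be radial and Gevrey, equal to $1$ for $|\xi|\le\frac12$ and to $0$ for $|\xi|\ge1$. With $\varphi_j$ as in (2.4), put

$$
S_jf=\varphi_j*f,\qquad \Delta_j=S_j-S_{j-1},\qquad S_{-1}=0.
$$

Note that $\varphi_0=1$. Let $Z_j=2^{-j-2}\mathbb Z^3/\mathbb Z^3$. If $f$ has spectrum in $\{|k|<2^{j+2}\}$, then

$$
\int_{\mathbb T}f=\frac1{|Z_j|}\sum_{z\in Z_j}f(y+z)\qquad\text{for every }y\in\mathbb T. \tag{3.2}
$$

The freedom to choose $y$ lets every surface point use its own lattice.

For $c\ge1$, define the index set

$$
I_c=\{(j,z):0\le j\le cm,\ z\in Z_j,\ |z|\le c\ell2^{-j}\},\qquad |I_c|=O(m\ell^3),
$$

where $|z|$ is the distance to $0$ in $\mathbb T$. A *potential of size $c$* is a function

$$
f(x)=\sum_{(j,z)\in I_c}\int_\Gamma\varphi_j(x-y-z)\,g_{j,z}(y)\,dS_y,\qquad x\in\mathbb T,\quad \|g\|_\infty\le e^{cm}. \tag{3.3}
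$$

The network stores $f$ by storing its density $g$. Vector fields are treated componentwise.

It is convenient to describe computations first by *programs*. A program acts on a list of channels on $\Gamma$ through steps of two kinds.

- A *linear step* is a map $g\mapsto Wg+b_0+\int_\Gamma\kappa(\cdot-y)g(y)\,dS_y$. Each entry of $\kappa$ is a combination of $O(m\ell^3)$ translates of functions $\varphi_j$ with $j=O(m)$.
- A *product step* replaces some channels by products of two channels.

The steps do not depend on the obstacle, and all coefficients and channel values must be moderate. A *block* is a program with $O(m\ell^3)$ channels and $O(\ell)$ steps. A composition of a fixed number of blocks is again a block.

When we say that a block computes an operation on potentials, we mean that for each fixed input size $c$ there is such a block for all large $m$. Its output has a fixed size $c'$, which may depend on $c$.

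A *multiscale kernel* is a sum $\sum_{0\le j\le Cm}\kappa_j$, where $\kappa_j$ is moderate, has spectrum in $\{|k|\le2^j\}$, and is negligible for $|x|>C\ell2^{-j}$. A real Fourier multiplier $A$ is *admissible* if $\widehat A(0)$ is bounded and, for some $\gamma\in\mathbb R$,

$$
|\partial^\alpha\widehat A(\xi)|\le C^{|\alpha|+1}(\alpha!)^{1/\theta}|\xi|^{\gamma-|\alpha|}\qquad(|\xi|\ge\tfrac12).
$$

Derivatives, powers of $\mathcal J$, the inverse Laplacian, the operators $S_j$ (uniformly in $j$), and finite products of these are admissible.

**Lemma 3.1.** *Up to a negligible error, every multiscale kernel is a combination of the functions $\varphi_j(\cdot-z)$, $(j,z)\in I_{c'}$, with moderate coefficients, for some fixed $c'$. If $A$ is admissible and $(j,z)\in I_c$, then $A\varphi_j(\cdot-z)$ is a multiscale kernel.*

*Proof.* Since $\kappa_j=\varphi_{j+1}*\kappa_j$, formula (3.2) gives

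$$
\kappa_j=|Z_{j+1}|^{-1}\sum_{z\in Z_{j+1}}\kappa_j(z)\,\varphi_{j+1}(\cdot-z).
$$

The terms with $|z|>C\ell2^{-j}$ have a negligible sum. This proves the first claim.

Next write $A\varphi_j=\sum_{i\le j+1}\Delta_iA\varphi_j$. The term $i=0$ is a bounded constant. For $i\ge1$, the $k$th Fourier coefficient of the $i$th term is the value at $\xi=2^{-i}k$ of

$$
(\widehat\varphi(\xi)-\widehat\varphi(2\xi))\,\widehat A(2^i\xi)\,\widehat\varphi(2^{i-j}\xi).
$$

This is $2^{i\gamma}$ times a uniformly Gevrey function supported in the unit ball. Poisson summation yields

$$
|\Delta_iA\varphi_j(x)|\le C2^{i(3+\gamma)}e^{-c(2^i|x|)^\theta}. \tag{3.4}
$$

Finally, the shift satisfies $|z|\le c\ell2^{-j}\le2c\ell2^{-i}$. ∎

Consequently, if $f$ is a potential and $A$ is admissible, one linear step computes a density for $Af$. One linear step also computes the samples $(Af)(y+z)$, $y\in\Gamma$, at any $O(m\ell^3)$ prescribed offsets $z$. In both cases the error is negligible.

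### 3.2. Products of Potentials

The next lemma goes in the opposite direction, from samples to densities.

**Lemma 3.2 (Transfer to the surface).** *Let $r=c\ell$ with $c\ge1$. There are functions $\chi_j:\mathbb T\to[0,1]$ that equal $1$ where $\operatorname{dist}(x,\Gamma)\le r2^{-j}$, and everywhere if $r2^{-j}>\frac18$, with the following property.*

*Let $f_j$, $0\le j\le Cm$, be moderate with spectrum in $\{|k|\le2^j\}$. One block maps the samples*

$$
f_j(y+z),\qquad y\in\Gamma,\quad z\in Z_j,\quad |z|\le8r2^{-j},
$$

*to densities for all the functions $S_j(\chi_jf_j)$, up to negligible errors. The $j$th density uses only these indices $(j,z)$ and is bounded by $C\|f_j\|_\infty$.*

*Proof.* Put $s=r2^{-j}$, and fix a Gevrey function $\psi$ with $1_{B_2}\le\psi\le1_{B_3}$. Set $\psi_j=s^{-2}\psi(\cdot/s)$ if $s\le\frac18$, and $\psi_j=1$ otherwise. Define

$$
\mu_j(x)=\int_\Gamma\psi_j(x-y)\,dS_y .
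$$

By (3.1), $0\le\mu_j\le C_*$. Moreover, $\mu_j\ge c_*>0$ within distance $s$ of $\Gamma$, and everywhere if $s>\frac18$. Choose a Gevrey function $q$ on $\mathbb R$ with $0\le tq(t)\le1$, and with $tq(t)=1$ for $t\ge c_*$. Let $\chi_j=\mu_jq(\mu_j)$. Fubini's theorem gives

$$
S_j(\chi_jf_j)(x)=\int_\Gamma\int_{\mathbb T}\varphi_j(x-w)f_j(w)\,\omega_y(w)\,dw\,dS_y,
\qquad \omega_y(w)=\psi_j(w-y)\,q(\mu_j(w)).
$$

If $s>\frac18$, then $\omega_y$ is constant. Otherwise, differentiating under the integral and using (3.1) shows that $\xi\mapsto\mu_j(y+s\xi)$ is uniformly Gevrey. Hence $s^2\omega_y(y+s\xi)$ is uniformly Gevrey and supported in $B_3$, and

$$
\sum_{|k|\ge2^{j-1}}|\widehat\omega_y(k)|\le Cs\sum_{|k|\ge2^{j-1}}e^{-c(s|k|)^\theta}\le Cs^{-2}e^{-c'\ell^\theta}. \tag{3.5}
$$

This is negligible. The factor $\varphi_j(x-w)f_j(w)$ has spectrum in $\{|k|\le2^{j+1}\}$. We may therefore apply (3.2) to the inner integral, with the lattice centered at $y$ and a negligible error. The result has the form (3.3) with

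$$
g_{j,z}(y)=|Z_j|^{-1}\psi_j(z)\,q(\mu_j(y+z))\,f_j(y+z).
$$

Only indices with $|z|\le8s$ occur, and $|Z_j|^{-1}\psi_j\le1$.

It remains to compute $q(\mu_j(y+z))$. Estimate (3.5) also holds for $\psi_j$. Thus $\psi_j$ differs negligibly from the multiscale kernel $S_j\psi_j$. By Lemma 3.1, a linear step applied to the constant channel $1$ gives the samples of $\mu_j$, up to negligible errors.

The Chebyshev coefficients of $q$ on $[-1,C_*+1]$ are Fourier coefficients of a periodic Gevrey function. Truncating the Chebyshev series at degree $\ell$ therefore causes a negligible error. The three-term recurrence evaluates the truncated series in $O(\ell)$ steps, with $O(1)$ channels per sample. ∎

The case $j=0$ shows that constants are potentials. It also shows that a block computes $1/|\Gamma|=q(\mu_0)$, up to a negligible error.

**Proposition 3.3 (Closure under products).** *A block maps two potentials $f,f'$ to a potential that equals $ff'$ on $\mathbb T$, up to a negligible error.*

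*Proof.* Let $f,f'$ have size $c$. Let $f_j$ be the part of (3.3) at level $j$, and define $f_j'$ likewise. Then

$$
ff'=\sum_jh_j,\qquad h_j=f_j\sum_{i\le j}f_i'+f_j'\sum_{i<j}f_i .
$$

The function $h_j$ is moderate and has spectrum in $\{|k|\le2^{j+1}\}$. By Poisson summation, $|\varphi_j(x)|\le C8^je^{-c'(2^j|x|)^\theta}$. Hence $f_j$, $f'_j$, and $h_j$ are negligible at distance greater than $(c+1)\ell2^{-j}$ from $\Gamma$.

With $r=4(c+1)\ell$, it follows that $h_j-S_{j+2}(\chi_{j+2}h_j)$ is negligible. A linear step gives the required $O(m\ell^3)$ samples of the four factors in the functions $h_j$. We form the samples of $h_j$ from them and apply Lemma 3.2. ∎

### 3.3. Recompression

Each operation enlarges the size of a potential, so an iteration needs a way to reset it. We use a filter that does not increase the $H^1$ norm.

The symbols of the $\Delta_j$ are nonnegative and sum to one. At most two are nonzero at any frequency. The multipliers $\Theta_j=\Delta_j(\sum_i\Delta_i^2)^{-1/2}$ are therefore uniformly admissible, and $\sum_j\Theta_j^2=I$. Take $r=2\ell$ in Lemma 3.2, set $J=\lceil c_0m\rceil$, and define

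$$
P=\mathcal J^{-1}\sum_{j=0}^J\Theta_j\,\chi_{j+1}\,\Theta_j\,\mathcal J .
$$

**Lemma 3.4.**

1. *We have $\|Pf\|_1\le\|f\|_1$.*
2. *For potentials $f$ with $\|f\|_1\le e^m$, a block computes $Pf$ up to a negligible error. The output size depends on $c_0$ but not on the input size.*
3. *Suppose $\|u\|_1\le C$ and $\|(I-S_j)u\|_1\le C2^{-s_0j}$ for all $j$ and some $s_0>0$. Suppose also that*
$$
\sup_{B_{s/4}(x)}|\partial^\alpha u|\le C^{|\alpha|+1}\alpha!\,s^{-1-|\alpha|}\qquad\text{whenever }s\le\tfrac18,\ B_s(x)\cap\Gamma=\emptyset. \tag{3.6}
$$
*Then $\|Pu-u\|_1\le e^{-m}$ for $c_0=2/s_0$ and large $m$.*

*Proof.* Since $0\le\chi_j\le1$, we have $0\le\sum_{j\le J}\Theta_j\chi_{j+1}\Theta_j\le I$ on $L^2$. This proves the first claim.

For the second, note that $\Theta_j=\Theta_jS_{j+1}$. We sample $\Theta_j\mathcal Jf$, apply Lemma 3.2 at level $j+1$, and then apply $\mathcal J^{-1}\Theta_j$ by Lemma 3.1. The samples are bounded by $C2^{3J/2}e^m$. The resulting indices and coefficient bounds therefore do not depend on the input size.

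For the third, write

$$
\|Pu-u\|_1\le\|(I-S_{J-1})u\|_1+\sum_{j\le J}\|(1-\chi_{j+1})\Theta_j\mathcal Ju\|_{L^2}.
$$

The first term is at most $C4^{-m}$. If $\chi_{j+1}(x)\ne1$, then $s=\ell2^{-j}\le\frac18$ and $B_s(x)$ does not meet $\Gamma$. Let $\zeta$ be a rescaled Gevrey cutoff that is supported in $B_{s/4}(x)$ and equals $1$ on $B_{s/8}(x)$.

By (3.6), the Fourier coefficients of $\zeta u$ with $|k|\ge2^{j-2}$ are negligible. Hence $\Theta_j\mathcal J(\zeta u)$ is negligible. The kernel of $\Theta_j\mathcal J$ decays as in (3.4), so it is negligible outside $B_{s/8}(0)$. Hence $\Theta_j\mathcal J((1-\zeta)u)(x)$ is negligible as well. ∎

## 4. A Boundary Neural Operator for Viscous Flow

### 4.1. The No-Slip Condition

Let $\mathbb P$ be the Leray projection, which preserves means. Let $\mathcal S=\mathbb P(-\Delta)^{-1}$, with symbol zero at $k=0$. Both are admissible, and $(\nabla\mathcal Sh,\nabla w)=(h,w)$ for $w\in V$.

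We use two standard consequences of (A1), with constants depending only on $\Lambda$. First, for $0<t<1$, the trace $H^{t+1/2}\to H^t(\Gamma)$ is bounded and has a bounded right inverse [16]. Here

$$
\|f\|_{H^t(\Gamma)}^2=\int_\Gamma|f|^2dS+\iint_{\Gamma\times\Gamma}\frac{|f(x)-f(y)|^2}{|x-y|^{2+2t}}\,dS_x\,dS_y.
$$

Second, every divergence-free $f\in H^1$ has the same trace as some $w\in V$ with

$$
\|w\|_1\le C\|f\|_{H^{1/2}(\Gamma)}. \tag{4.1}
$$

To see this, extend the trace to a field supported in the ball $B'$ of radius $0.49$ concentric with $[0,\frac12]^3$. Its divergence has mean zero on each component of $B'\setminus\Gamma$. These components are John domains with constants controlled by $\Lambda$. On each of them, a mean-zero $L^2$ function is the divergence of an $H^1_0$ field of comparable norm [8]. Subtracting these fields removes the divergence. The result has mean zero because it is divergence-free and supported in $\overline{B'}$.

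For $f\in H^1$, let $w$ be the unique element of the orthogonal complement $V\ominus V_0$ with the same trace as $\mathbb Pf$. Define

$$
\Pi f=\mathbb Pf-w.
$$

Then $\Pi$ is bounded on $H^1$, and $\Pi_0=\Pi(I-S_0)$ is the orthogonal projection of $H^1$ onto $V_0$.

**Proposition 4.1.** *There is a bounded linear operator $\mathcal T:H^1\to H^{-1}$, with values supported on $\Gamma$, such that $\Pi=\mathbb P+\mathcal S\mathcal T$. For some $s_0>0$,*

$$
\|(I-S_j)\Pi f\|_1\le C2^{-s_0j}\|f\|_{5/4}. \tag{4.2}
$$

*A block maps each potential $f$ to a potential within $e^{-m}$ of $\mathcal Tf$ in $H^{-1}$.*

*Proof.* Put $K_J=\sum_{j\le J}8^{-j}\varphi_j^2$ and $K=K_\infty$. We have $|\varphi_j(x)|\le C8^j(1+2^j|x|)^{-2}$. We also have $\varphi_j(x)\ge c8^j$ for $|x|\le2^{-j}/6$, and $\varphi_0=1$. Therefore

$$
c|x|^{-3}\le K(x)\le C|x|^{-3},\qquad 0\le K(x)-K_J(x)\le C2^{-J/4}|x|^{-13/4}.
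$$

Define $M:H^1\to H^{-1}$ by

$$
(Mv,w)=\int_\Gamma v\cdot w\,dS+\iint_{\Gamma\times\Gamma}K(x-y)\,(v(x)-v(y))\cdot(w(x)-w(y))\,dS_x\,dS_y,
$$

and define $M_J$ in the same way with $K_J$. Apply the Cauchy–Schwarz inequality and the trace theorem with the pairs of trace exponents $(\frac12,\frac12)$, $(\frac34,\frac14)$, and $(\frac34,\frac12)$. This gives

$$
\begin{gathered}
\|Mv\|_{-1}+\|M_Jv\|_{-1}\le C\|v\|_1,\qquad \|Mv\|_{-3/4}\le C\|v\|_{5/4},\\
\|(M-S_JM_J)v\|_{-1}\le C2^{-J/4}\|v\|_{5/4}.
\end{gathered} \tag{4.3}
$$

For the last bound we wrote $M-S_JM_J=(I-S_J)M+S_J(M-M_J)$.

*The exact iteration.* On $V$, the operator $\mathcal SM$ is bounded, self-adjoint, and nonnegative, with kernel $V_0$. An element of $V\ominus V_0$ has the least norm among fields in $V$ with its trace. By (4.1), $\mathcal SM$ is therefore uniformly positive on $V\ominus V_0$.

For a small fixed $\tau>0$, set $v_i=(I-\tau\mathcal SM)^i\mathbb Pf$. Since $M\Pi f=0$, we obtain

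$$
\|v_i-\Pi f\|_1+\|Mv_i\|_{-1}\le Ce^{-ci}\|f\|_1,\qquad \|v_i\|_{5/4}\le C^i\|f\|_{5/4}. \tag{4.4}
$$

Thus $\mathcal Tf=-\tau\sum_{i\ge0}Mv_i$ has the stated properties. Moreover,

$$
\|(I-S_j)\Pi f\|_1\le C\big(e^{-ci}+2^{-j/4}C^i\big)\|f\|_{5/4}.
$$

Taking $i$ to be the integer part of a small multiple of $j$ proves (4.2).

*The program.* Observe that $S_JM_Jv=\int_\Gamma\varphi_J(\cdot-y)\,\mathcal B_Jv(y)\,dS_y$, where

$$
\mathcal B_Jv(y)=v(y)+2\int_\Gamma K_J(y-y')\,(v(y)-v(y'))\,dS_{y'}.
$$

Starting from $\lambda_0=0$, we iterate

$$
\tilde v_i=\mathbb Pf+\int_\Gamma(\mathcal S\varphi_J)(\cdot-y)\,\lambda_i(y)\,dS_y,\qquad \lambda_{i+1}=\lambda_i-\tau\mathcal B_J\tilde v_i .
$$

Only the traces of $\tilde v_i$ are needed. For $J=O(m)$, the kernels $K_J$, $\mathcal S\varphi_J$, and those in $\mathbb Pf$ are multiscale kernels. We replace them by their expansions from Lemma 3.1. Each iteration then takes a fixed number of steps.

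The replacement changes $\tilde v_0$ negligibly. It also changes $S_JM_J:H^1\to H^{-1}$ and $\mathcal SS_JM_J:H^1\to H^1$ negligibly in operator norm. For large $m$, estimates (4.3) and (4.4) therefore give, by induction,

$$
\|\tilde v_i-v_i\|_1\le C^{i+1}2^{-J/4}(1+\|f\|_{5/4}),
$$

with $C$ independent of $J/m$. Summing the increments of $\lambda_i$ yields

$$
\Big\|\int_\Gamma\varphi_J(\cdot-y)\lambda_n(y)\,dS_y-\mathcal Tf\Big\|_{-1}\le Ce^{-cn}\|f\|_1+C^{n+1}2^{-J/4}(1+\|f\|_{5/4}).
$$

Both norms of $f$ are moderate. First choose $n=O(m)$, and then $J=O(m)$, so that each term is at most $e^{-m}/2$. All values remain moderate, because each $\tilde v_i$ has moderate degree and moderate $H^1$ norm. ∎

### 4.2. The Nonlinear Iteration

Define

$$
N(u,v)=-\tfrac12\mathcal S\operatorname{div}(u\otimes v+v\otimes u),\qquad N^\dagger(u,w)=\tfrac12\mathcal J^{-2}\big((\nabla w+\nabla w^T)u\big).
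$$

By Sobolev embedding, both are bounded bilinear maps $H^1\times H^1\to H^1$. The $H^1$ adjoint of $v\mapsto\Pi_0N(u,v)$ is $w\mapsto N^\dagger(u,\Pi_0w)$. The weak form (2.2), together with the divergence, trace, and mean constraints, is equivalent to

$$
u=\Pi\big(\beta v_\infty+N(u,u)-\mathcal S\partial_tu\big). \tag{4.5}
$$

By Lemma 3.1 and Propositions 3.3 and 4.1, each of the operations

$$
\Pi,\quad\Pi_0,\quad\mathcal S,\quad N,\quad N^\dagger \tag{4.6}
$$

is computed on potentials by a block, with $H^1$ error at most $Ce^{-m}$. We solve (4.5) by Landweber iteration and recompress after every step.

**Lemma 4.2.** *Let $F:X\to Y$ be a polynomial map of degree at most two between Hilbert spaces. Let $P$ be a linear operator on $X$ with $\|P\|\le1$. Let $R\ge2$, $\rho=R^{-4}/4$, and $\delta\le\rho^2/6$. Suppose that*

$$
\|F'(z_*)\|,\ \|F''\|\le R,\qquad \|F'(z_*)v\|\ge R^{-1}\|v\|\ \ (v\in X),\qquad \|F(z_*)\|,\ \|Pz_*-z_*\|\le\delta.
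$$

*If $\|z^0-z_*\|\le\rho$ and*

$$
\big\|z^{i+1}-P\big(z^i-R^{-2}F'(z^i)^*F(z^i)\big)\big\|\le\delta, \tag{4.7}
$$

*then $\|z^i-z_*\|\le\min\{\rho,\ (1-2\rho)^i\rho+3\delta/(2\rho)\}$ for all $i$.*

*Proof.* Put $e=z^i-z_*$ and $A=F'(z_*)$, and suppose $\|e\|\le\rho$. Expanding $F$ and $F'$ at $z_*$ gives

$$
\|F'(z^i)^*F(z^i)-A^*Ae\|\le2R\delta+2R^2\|e\|^2 .
$$

Also $\|I-R^{-2}A^*A\|\le1-4\rho$. Hence $\|z^{i+1}-z_*\|\le(1-2\rho)\|e\|+3\delta\le\rho$. The claim follows by induction. ∎

### 4.3. Network Implementation

**Lemma 4.3.** *Consider a program with inputs $(v_\infty,x,n_x)$, with $w$ channels and $L_0$ steps, where $w$ and $L_0$ are polynomial in $m$. For every fixed $C_0$, its output is approximated within $e^{-C_0m}$ in the maximum norm by an M-PCNO with*

$$
d_g=O(w),\qquad L=O(L_0),\qquad p\le e^{Cm}.
$$

*This network can be chosen in $\mathcal H(Q)$ with $Q=O(w+m\ell^3+L_0^2m)$.*

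*Proof.* GELU satisfies

$$
\sigma(t)-\sigma(-t)=t,\qquad \sigma(t)+\sigma(-t)=\sqrt{2/\pi}\,t^2+O(t^4).
$$

Store each program channel as a difference $g^+-g^-$ of two network channels. For a linear step $g\mapsto\mathcal Lg$, add $\sigma(\mathcal Lg-g)$ to $g^+$ and $\sigma(g-\mathcal Lg)$ to $g^-$. This is one layer (2.3), and it is exact. The first identity also gives an exact linear output projection.

To multiply channels $a$ and $a'$, use a scratch pair with difference zero. Over two layers, add $\sigma(\pm t(a+a'))$ to its first member and $\sigma(\pm t(a-a'))$ to its second. The difference becomes

$$
4\sqrt{2/\pi}\,t^2aa'+O\big(t^4(|a|+|a'|)^4\big).
$$

A third layer rescales this value, moves it to its destination, and resets the scratch difference. The error in the product is $t^2$ times a moderate quantity.

Every program step has a moderate Lipschitz constant within distance one of the exact values. The choice $t=e^{-CL_0m}$ therefore gives the required accuracy, with parameters bounded by $e^{C'L_0m}$.

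Each resulting layer is Lipschitz in its input with constant $e^{CL_0m}$. On the values that occur, it is also Lipschitz in its coefficients and shifts with such a constant. Rounding the parameters to $O(L_0^2m)$ binary digits thus preserves the accuracy. ∎

## 5. Conclusion

For the regular flows considered here, the volume nonlinearity in (1.1) costs a surface network only polylogarithmically many channels and layers. The weights are shared by all admissible geometries, and the resulting description length gives learning guarantees across changes of topology. It remains open to determine the optimal exponents, to treat exterior domains and turbulence closures, and to decide whether gradient-based training finds such networks.

## Appendix A. Proof of Theorem 2.1

Under (A2), the right side of (4.5) is a contraction on a small ball of $H^1$. Its fixed point satisfies $\|u\|_1\le C|v_\infty|$. Testing (2.2) with $u1_\Omega$ shows that it vanishes in $\Omega$.

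In all three cases, $\|u\|_1$ is uniformly bounded, and so is $\|\partial_tu\|_1$ by Lemma B.1. Since $u\cdot\nabla u\in L^{3/2}\subset H^{-1/2}$, the argument of $\Pi$ in (4.5) is bounded in $H^{5/4}$. By (4.2), Lemma B.2, and Lemma 3.4, we can fix $c_0$ such that

$$
\|Pu-u\|_1\le e^{-m}, \tag{A.1}
$$

uniformly over the family and over time.

### Proof of (P1)

*Step 1: steady velocity.* Take $X=Y=H^1$, $z_*=u$, and

$$
F(z)=z-\Pi\big(v_\infty+N(z,z)\big).
$$

Then $F'(u)=I-\mathcal K$, where $\mathcal K=2\Pi_0N(u,\cdot)$. Under (A2), $\|\mathcal K\|\le\frac12$.

Under (A3), $\|(I-\mathcal K)v\|_1\ge\Lambda^{-1}\|v\|_1$ for $v\in V_0$. For general $v\in H^1$, put $f=(I-\mathcal K)v$. Then $\mathcal Kv\in V_0$ and $(I-\mathcal K)\mathcal Kv=\mathcal Kf$. It follows that

$$
\|v\|_1\le\|f\|_1+\|\mathcal Kv\|_1\le(1+\Lambda\|\mathcal K\|)\|f\|_1.
$$

In both cases, Lemma 4.2 applies with $R$ and $\rho$ independent of $m$.

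We next need a starting potential within $\rho$ of $u$. Under (A2), take $z^0=0$ and reduce $c(\Lambda)$ if necessary.

Under (A3), use (4.2) to fix $j$ with $\|(I-S_j)u\|_1\le\rho/2$ on the whole family. By (3.2), $S_ju$ is exactly a potential at level $j+1$, with density

$$
g_z(y)=\frac{(S_ju)(y+z)}{|Z_{j+1}|\,|\Gamma|},\qquad z\in Z_{j+1}.
$$

Each $g_z(y)$ is a uniformly continuous function of $(y,|\Gamma|,v_\infty,1_\Omega)\in\mathbb R^7\times L^1$. These arguments range over a relatively compact set, because the perimeters are bounded. The function therefore extends continuously to the compact closure.

The seven real coordinates and the moments $\int_\Omega x^\alpha dx$ separate the points of this closure. By the Stone–Weierstrass theorem, polynomials in finitely many of these quantities approximate the $g_z$ well enough to give $\|z^0-u\|_1\le\rho$. By the divergence theorem, each moment is the surface integral of a polynomial in $(y,n_y)$. A program of fixed size thus computes $z^0$.

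One step of (4.7) consists of a fixed number of operations (4.6), followed by $P$. These operations are Lipschitz on bounded subsets of $H^1$, so the step is computed with error $\delta=Ce^{-m}$. By Lemma 3.4, its output has a fixed size. The same block can therefore be used in every step.

After $O(m)$ steps, the $H^1$ error is $O(e^{-m})$. The program has $O(m\ell^3)=O(m^{4+\eta})$ channels and $O(m\ell)=O(m^{2+\eta})$ steps.

*Step 2: unsteady velocity.* Put $n=m^3$. Let $X_n$ be the space of $H^1$-valued polynomials of degree at most $n$, with the norm of $L^2(0,T;H^1)$. We use the inverse inequalities

$$
\|\partial_tv\|_{X_n}\le Cn^2\|v\|_{X_n},\qquad \sup_t\|v(t)\|_1\le Cn\|v\|_{X_n}. \tag{A.2}
$$

For a delay $a\in[0,T]$, let $z_a$ and $\beta_a$ be the $L^2(0,T)$ projections of $u(\cdot-a)$ and $\beta(\cdot-a)$ onto polynomials of degree at most $n$. By Lemma B.1, the Chebyshev coefficients of these two functions decay like $e^{-c\sqrt k}$. The projections have polynomially bounded norms on $C^1$ by (A.2). The projection errors are therefore $O(e^{-c'\sqrt n})$ in $C^1([0,T])$, which is negligible. Also,

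$$
z_T=0,\qquad \|z_a-z_{a'}\|_{X_n}\le C|a-a'|. \tag{A.3}
$$

Define $F_a:X_n\to X_{2n}\times H^1$ by

$$
F_a(z)=\Big(z-\Pi\big(\beta_av_\infty+N(z,z)-\mathcal S\partial_tz\big),\ z(0)\Big).
$$

By (4.5), $F_a(z_a)$ is negligible. The filter commutes with projection in time, so (A.1) gives $\|Pz_a-z_a\|_{X_n}\le\sqrt T e^{-m}$. By (A.2), both $F_a'(z_a)$ and $F_a''$ have norm at most $Cn^2$.

For the lower bound, let $F_a'(z_a)v=(f,v(0))$. Decompose $v=v_0+v_1$ with $v_0=\Pi_0v$. Then $v_1=(I-\Pi_0)f$ belongs to $X_n$, so

$$
\|v_1\|_{X_n}+\|\partial_tv_1\|_{X_n}\le Cn^2\|f\|_{X_{2n}}.
$$

For $w\in V_0$, we have

$$
(\partial_tv,w)+(\nabla v,\nabla w)-(z_a\otimes v+v\otimes z_a,\nabla w)=(\nabla f,\nabla w).
$$

Take $w=v_0$. Since $\|z_a(t)\|_{L^6}\le C$ and $\|v_0\|_{L^3}\le C\|v_0\|_0^{1/2}\|v_0\|_1^{1/2}$, Young's inequality gives

$$
\frac d{dt}\|v_0\|_0^2+\|v_0\|_1^2\le C\big(\|v_0\|_0^2+\|f\|_1^2+\|v_1\|_1^2+\|\partial_tv_1\|_1^2\big).
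$$

Gronwall's inequality now yields $\|v\|_{X_n}\le Cn^2\|F_a'(z_a)v\|$. Thus Lemma 4.2 applies with $R=Cn^2$, uniformly in $a$.

Store each polynomial through its coefficients in the orthonormal Legendre basis, with one potential per coefficient. Differentiation, multiplication, evaluation at $0$, and their adjoints are given by arrays whose entries are polynomially bounded in $n$. The adjoint of $\Pi_0\mathcal S$ is $\mathcal S\Pi_0$.

One step of (4.7) therefore consists of a fixed number of rounds, followed by $P$ on each coefficient. Each round applies polynomially many operations (4.6) in parallel and forms linear combinations of the results. The number of rounds is fixed and $P$ resets the size, so all potentials have bounded size. The error is $\delta\le m^Ce^{-m}$, which is below $\rho^2/6$ for large $m$.

Start from $a=T$ and $z^0=0$. Decrease $a$ in increments of order $\rho$, chosen by (A.3) so that $z_a$ moves by at most $\rho/2$. After each change, $\lceil1/\rho\rceil$ steps of (4.7) reduce the error from at most $\rho$ to at most $\rho/2$. On reaching $a=0$, take $\lceil m/\rho\rceil$ further steps.

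By Lemma 4.2 and (A.2), the result approximates $u$ within $m^Ce^{-m}$ in $C^1([0,T];H^1)$. The numbers of channels and steps are bounded by a constant times an absolute power of $m$.

*Step 3: pressure.* Let $f$ be the argument of $\Pi$ in (4.5), and define

$$
h=\mathcal Tf-\operatorname{div}(u\otimes u)-\partial_tu,\qquad \pi=\Delta^{-1}\operatorname{div}h. \tag{A.4}
$$

Proposition 4.1 gives $u=\beta v_\infty+\mathcal Sh$. The Helmholtz decomposition of $h$ then gives

$$
\partial_tu+\operatorname{div}(u\otimes u)-\Delta u+\nabla\pi=\mathcal Tf-S_0h\qquad\text{on }\mathbb T. \tag{A.5}
$$

Since $\mathcal Tf$ is supported on $\Gamma$, the restriction of $\pi$ to $\Omega^c$ is the pressure in (2.1), with $b=-S_0h$.

On bounded sets, (A.4) is a Lipschitz map from $(\beta v_\infty,u,\partial_tu)\in\mathbb R^3\times H^1\times H^1$ to $L^2$. It is composed of products, admissible multipliers, and $\mathcal T$, so we can apply it to the computed velocity. In the unsteady case the result is a polynomial in $t$, and its $\nu$-average is a fixed linear combination of its coefficients.

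For large $m$, we obtain potentials with

$$
\|\tilde u-\bar u\|_1+\|\tilde\pi-\bar\pi\|_{L^2(\mathbb T)}\le e^{-m/2}. \tag{A.6}
$$

Apply Lemma 4.3 with $C_0$ large, take $\kappa$ from (3.3), and choose $m=\lceil C\log(1/\varepsilon)\rceil$. This proves (P1).

### Proof of (P2)

We use the interior and boundary $W^{2,q}\times W^{1,q}$ estimates for the Stokes system with no-slip data on uniformly $C^2$ domains [11, Chapter IV]. Apply them to the forcing $b-\partial_tu-u\cdot\nabla u$, successively with $q=\frac32,2,6$. This gives $\|\pi\|_{W^{1,6}(\Omega^c)}\le C$.

Inside $\Omega$, equation (A.5) reads $\nabla\pi=b$. Both $|b|$ and $\|\pi\|_{L^2}$ are bounded, and each component of $\Omega$ has volume bounded below. Hence $\bar\pi$ is bounded on $\mathbb T$ and uniformly $C^{1/2}$ on each side of $\Gamma$. Let $\pi_+$ and $\pi_-$ be its traces from $\Omega^c$ and from $\Omega$.

Fix $x\in\Gamma$. Outside the set $\{y:|n_x\cdot y|\le C|y|^2\}$, we have

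$$
\bar\pi(x+y)=\pi_\pm(x)+O(|y|^{1/2})\qquad\text{for }\pm n_x\cdot y>0 .
$$

Let $\varphi$ be the inverse Fourier transform of $\widehat\varphi$ on $\mathbb R^3$. It is a radial Schwartz function with integral one. Its integral over any plane through the origin is $c_\varphi=\int_{\mathbb R}\widehat\varphi(0,0,t)\,dt>0$.

Integrate the preceding expansion against $\varphi$ and $\nabla\varphi$ at scale $2^{-j}$. The exceptional set contributes $O(2^{-j})$, and we obtain

$$
\begin{aligned}
S_j\bar\pi(x)&=\tfrac12\big(\pi_+(x)+\pi_-(x)\big)+O(2^{-j/2}),\\
2^{-j}n_x\cdot\nabla S_j\bar\pi(x)&=c_\varphi\big(\pi_+(x)-\pi_-(x)\big)+O(2^{-j/2}).
\end{aligned}
$$

Together with (A.6) and Bernstein's inequality, this gives

$$
\Big|S_j\tilde\pi(x)+\frac{2^{-j}}{2c_\varphi}\,n_x\cdot\nabla S_j\tilde\pi(x)-\pi_+(x)\Big|\le C\big(2^{-j/2}+2^{3j/2}e^{-m/2}\big).
$$

Choose $j$ with $4^j$ comparable to $e^{m/2}$. The error is then $O(e^{-m/8})$. One more block evaluates this approximation of $\pi_+$ and subtracts its surface mean. Lemma 4.3 with $m=\lceil C\log(1/\varepsilon)\rceil$ proves (P2).

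### Proof of (P3)

For all the programs above, the numbers of channels and steps are bounded by a constant times an absolute power of $m$. The last statement of Lemma 4.3 gives the claim. ∎

## Appendix B. Regularity of the Flow

Estimates of the following kind are classical; see [21] for the nested-ball argument. We give proofs because the constants must be uniform in the obstacle.

**Lemma B.1 (Regularity in time).** *Under* (A1) *and* (A4), *$\sup_t\|\partial_t^ku(t)\|_1\le C^{k+1}(k!)^2$ for all $k\ge0$.*

*Proof.* Let $A$ be the nonnegative self-adjoint operator on the $L^2$ closure of $V_0$ associated with the form $(\nabla v,\nabla w)$. For $w\in V_0$,

$$
|(f,w)|\le C\|f\|_{L^{3/2}}\|w\|_0^{1/2}\|w\|_1^{1/2}.
$$

The spectral theorem and duality give $\|e^{-tA}f\|_1\le Ct^{-3/4}\|f\|_{L^{3/2}}$.

Put $\mathcal Rf(t)=\int_{-\infty}^te^{-(t-s)A}f(s)\,ds$. Let $Z$ be the space of functions in $C((-\infty,T];H^1)$ that vanish for $t\le0$, with the supremum norm. Since $(\nabla\Pi v_\infty,\nabla w)=0$ for $w\in V_0$, Duhamel's formula gives

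$$
u=\beta\,\Pi v_\infty-\mathcal R\big(\beta'\,\Pi v_\infty+u\cdot\nabla u\big)\qquad\text{in }Z. \tag{B.1}
$$

The linearization of this equation is $v\mapsto v+\mathcal R(u\cdot\nabla v+v\cdot\nabla u)$. It is the identity plus a Volterra operator with kernel bounded by $C(t-s)^{-3/4}$. In an exponentially weighted supremum norm, that operator has norm at most $\frac12$. The linearization thus has an inverse on $Z$ whose norm depends only on $\Lambda$ and $T$.

For $a\ge0$, the translate $u(\cdot-a)$ solves (B.1) with $\beta(\cdot-a)$, and it depends continuously on $a$. By the implicit function theorem, it depends smoothly on small $a\ge0$. Hence $\partial_t^ku\in Z$ for all $k$.

Differentiate (B.1) $k$ times, and put $a_k=\|\partial_t^ku\|_Z/(k!)^2$. For some $C_1\ge1$ and all $k\ge1$,

$$
a_k\le C_1^k+C_1\sum_{0<i<k}\binom ki^{-1}a_ia_{k-i}.
$$

Since $\sum_{0<i<k}\binom ki^{-1}\le1$, induction gives $a_k\le(4C_1^2)^{k-1/2}$. ∎

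**Lemma B.2 (Analyticity away from the surface).** *Under the assumptions of Theorem 2.1, estimate* (3.6) *holds uniformly in time.*

*Proof.* Fix $t$, and fix a ball $B_s(x)$ with $s\le\frac18$ that does not meet $\Gamma$. Put

$$
w_k(\xi)=s^{1+2k}\,\partial_t^ku(x+s\xi,t).
$$

For steady flows, $w_k=0$ when $k\ge1$. Divergence-free test fields supported in the ball belong to $V_0$. Hence, on $B_1$,

$$
-\Delta w_k+\nabla\pi_k=-w_{k+1}-\sum_{i=0}^k\binom ki\operatorname{div}(w_i\otimes w_{k-i}),\qquad \operatorname{div}w_k=0. \tag{B.2}
$$

Sobolev embedding and Lemma B.1 give $\|w_k\|_{L^6(B_1)}\le C^{k+1}(2k)!$.

Let $E$ be the free-space Stokeslet, so that $|E|\le C|x|^{-1}$ and $|\nabla E|\le C|x|^{-2}$. Suppose $w$ solves the Stokes system in a ball $B$ with forcing $g+\operatorname{div}G$. Then

$$
w-E*(1_Bg)-\nabla E*(1_BG)
$$

is biharmonic in $B$. We apply this decomposition twice to (B.2), using Young's convolution inequality and interior estimates for biharmonic functions. The first application improves $L^6(B_1)$ to $L^{12}(B_{3/4})$, and the second gives

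$$
\|w_k\|_{L^\infty(B_{1/2})}\le R_0R_1^k(2k)! .
$$

The factorial growth is preserved because $\sum_i\binom ki(2i)!(2k-2i)!\le(k+1)(2k)!$. Further bootstrapping shows that every $w_k$ is smooth in $B_1$. For $G=0$, the same decomposition gives

$$
|\nabla w(\xi)|\le C\big(\varrho^{-1}\|w\|_{L^\infty(B_\varrho(\xi))}+\varrho\|g\|_{L^\infty(B_\varrho(\xi))}\big). \tag{B.3}
$$

Define the finite quantities

$$
N_{k,n}=\max_{|\alpha|=n}\ \sup_{\xi\in B_{1/2}}\big(\tfrac12-|\xi|\big)^n|\partial^\alpha w_k(\xi)|.
$$

We claim that, for a sufficiently large $R_2$,

$$
N_{k,n}\le R_0R_1^kR_2^n\,(n+2k)!. \tag{B.4}
$$

We use induction on $n$ and, for each $n$, induction on $k$. The case $n=0$ was proved above.

Put $q=n+2k+1$ and let $R_3\ge2$. Apply (B.3) to $\partial^\alpha w_k$ with $|\alpha|=n$ and $\varrho=(\frac12-|\xi|)/(R_3q)$. Since $(1-1/(R_3q))^{-n-1}\le2$, Leibniz's rule gives

$$
N_{k,n+1}\le C\Big[R_3q\,N_{k,n}+\frac1{R_3q}\Big(N_{k+1,n}+\sum_{i\le k,\ j\le n}\binom ki\binom njN_{i,j}N_{k-i,n+1-j}\Big)\Big].
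$$

If $R_3\ge2CR_0$, the term $i=j=0$ can be absorbed into the left side. All other terms are covered by the induction hypothesis. By Vandermonde's identity,

$$
\sum_{2i+j=l}\binom ki\binom nj\le\sum_{2i+j=l}\binom{2k}{2i}\binom nj\le\binom ql .
$$

The remaining sum is therefore at most $R_0^2R_1^kR_2^{n+1}q\cdot q!$. Consequently,

$$
N_{k,n+1}\le2C\Big(\frac{R_3}{R_2}+\frac{2R_1}{R_3R_2}+\frac{R_0}{R_3}\Big)R_0R_1^kR_2^{n+1}q!.
$$

Choosing first $R_3$ and then $R_2$ sufficiently large proves (B.4). Taking $k=0$, restricting to $B_{1/4}$, and rescaling gives (3.6). ∎
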